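\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{enumitem,amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Steady-state approximation for nearest neighbours random walks\\ on strongly log-concave data in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We identify the invariant measure of the random walk on the directed $k$-nearest neighbours graph of $n$ points drawn from a strongly log-concave density $f$ with bounded condition number, when the dimension $d$ is at least of order $\log n$ and $k\le n^{1-\varepsilon}$. The diffusion limit is replaced by a measure with density proportional to $f\,(f*g)$, where $g$ is a Gaussian kernel whose bandwidth solves an entropy equation. As soon as $k$ exceeds a constant, the two measures agree on any given Lipschitz statistic up to $O(\log\log n)$, uniformly in $d$. For $k\ge(\log n)^6$, we also estimate the weights of the vertices carrying the mass, count these vertices, and bound the Wasserstein distance to the diffusion limit from above and from below.
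\end{abstract}

\section{Introduction}

Consider $n$ independent points $X_1,\dots,X_n$ with density $f$ on $\RR^d$, and a random walk which jumps from each point to one of its $k$ nearest neighbours, chosen uniformly. Its invariant measure $\pi$, which is PageRank without damping, depends only on the unweighted graph. It was used in \cite{Hashimoto} to address a question of \cite{roadmap}: how much does this graph remember about $f$? The walk is not reversible, so there is no formula for $\pi$. However, when $d$ is fixed and $k$ grows fast enough, the walk is close to a diffusion whose invariant measure $\tilde\mu$ has density proportional to $f^{2+2/d}$. For smooth positive densities on the flat torus, Bonis \cite{Bonis} used Stein's method to obtain the high-probability bound
\begin{equation}\label{eq:bonis}
W_2(\pi,\tilde\mu)\le C(f,d)\left(\sqrt{\frac{\log n}{k}}\Big(\frac nk\Big)^{1/d}+\Big(\frac kn\Big)^{1/d}\right).
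\end{equation}
Related limits for directed graphs, also in fixed dimension, are obtained in \cite{GNT,YCO}.

These works leave the role of the dimension unexplained. As pointed out in \cite{Bonis}, the bound \eqref{eq:bonis} asks for fewer neighbours when $d$ is larger, although the problem ought to become harder. In the experiments of \cite{Hashimoto} on Gaussian data, the density estimate derived from $\pi$ flattens as $d$ grows, while its logarithm stays strongly correlated with $\log f$. Finally, nearest neighbours graphs in high dimension are known to develop hubs, which receive a disproportionate share of the edges \cite{NRT,hubs}. Diffusion approximation cannot account for these phenomena: once $d$ is of order $\log n$, one jump is comparable to the diameter of the sample.

In this work, we determine the steady state of the walk for all $d\gtrsim\log n$ and $k\le n^{1-\varepsilon}$, assuming that $f$ is strongly log-concave with bounded condition number. The answer, given in Section~\ref{sec:main}, is a measure $\nu$ whose density with respect to the law of the data is a Gaussian smoothing $h$ of $f$. We show that $\pi$ and $\nu$ agree on any given Lipschitz statistic up to $O(\log\log n)$, as soon as $k$ is larger than a \emph{constant}. This contrasts with fixed dimension, where the walk is trapped in small clusters unless $k$ is at least of order $\log n$, see \cite{BBSW} and also \cite{BCGT}. When $\log k$ exceeds a multiple of $\sqrt{\log n\log\log n}$, we further show that $n\pi(X_i)=h(X_i)e^{O((\log\log n)^2)}$ outside a set of vanishing $\pi$-measure. Thus high dimension does reduce the number of neighbours required, and its cost is a bias. We are not aware of an earlier description of $\pi$ in growing dimension.

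As in \cite{Bonis}, we compare the walk with a reference dynamics which contracts Wasserstein distances, but none of the estimates of that paper is used. Our reference is a Gaussian kernel whose bandwidth is tuned at each point to keep its entropy constant. This is the population version of the affinities of stochastic neighbour embedding \cite{SNE}. We prove in Section~\ref{sec:reg} that it dominates the nearest neighbours kernel up to logarithmic factors, and that it has positive curvature in the sense of Ollivier \cite{Ollivier}. A similar entropy condition locates the condensation threshold of kernel density estimators in \cite{BM}. There the query point is drawn from $f$, whereas here its law is the unknown. The weights of the vertices are estimated by a high moment method of the kind used for sparse random digraphs in \cite{BCS}.

Section~\ref{sec:appl} contains applications, mostly for $k\ge(\log n)^6$. We bound $W_2(\pi,\tilde\mu)$ between multiples of $\sqrt d\,n^{-1/d}$ and $\sqrt d\,(k/n)^{1/d}$. For Gaussian data, we compute the flattening exponent, and we show that $\pi$ lives on $n^{2/3+o(1)}k^{1/3}$ vertices when $d\gg\log n$.

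\section{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for balls, $\rho(\phi)$ for $\int\phi\,d\rho$, $\Ent(\eta|\rho)$ for the relative entropy and $W_2$ for the Wasserstein distance of order $2$. A locally Lipschitz function $\phi:\RR^d\to\RR$ is called \emph{admissible} if $\|\nabla\phi(x)\|\le1+\|x\|/\sqrt d$ almost everywhere. In particular, $1$-Lipschitz functions are admissible.

The $k$-nearest neighbours graph has vertices $1,\dots,n$, and an edge $i\to j$ when $X_j$ is one of the $k$ points closest to $X_i$, other than $X_i$ itself. (Counting a point among its own neighbours only shifts $k$ by one and makes the walk lazy.) The walk has kernel $K(i,j)=k^{-1}1_{i\to j}$. An invariant measure is any probability vector $\pi$ such that $\pi K=\pi$; uniqueness is not assumed. We identify $i$ with $X_i$ and $\pi$ with $\sum_i\pi_i\delta_{X_i}$. Throughout,
\[
L=\log(n/k),\qquad \ell=\log\log n .
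\]

For $0<a\le b$, let $\cS(a,b)$ be the set of probability measures $\rho=e^{-W}dx$ on $\RR^d$ with $W\in C^2$ and $aI_d\le\nabla^2W\le bI_d$. Such measures have the following classical properties. The first two are in \cite[Chapters 4, 5 and 9]{BGL}, and the last one follows from the first, integration by parts and comparison with Gaussian densities.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $\Var_\rho(\phi)\le a^{-1}\rho(\|\nabla\phi\|^2)$. If $\phi$ is $1$-Lipschitz and $t\ge0$, then $\rho(\phi>\rho(\phi)+t)\le e^{-at^2/2}$.
\item\label{F2} $aW_2(\eta,\rho)^2\le2\Ent(\eta|\rho)\le a^{-1}\eta(\|\nabla\log(d\eta/d\rho)\|^2)$.
\item\label{F3} The covariance matrix of $\rho$ lies between $b^{-1}I_d$ and $a^{-1}I_d$. If $x_0$ minimizes $W$, then $\rho(\|\cdot-x_0\|^2)\le d/a$ and
\[
(a/2\pi)^{d/2}e^{-b\|x-x_0\|^2/2}\le e^{-W(x)}\le(b/2\pi)^{d/2}.
\]
\end{enumerate}
We use Chernoff's bound in the following form: if $S$ is a sum of independent variables with values in $[0,b]$, then
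\begin{equation}\label{eq:chernoff}
\PP(S>6\,\EE S+5b\log n)\le n^{-3}.
\end{equation}

The letters $C,c$ denote positive constants depending only on the parameters $\beta$ and $A$ of Assumption~\ref{ass}, and $\asymp$ means equality up to such constants. The constants $C_\beta,c_\beta$ depend on $\beta$ only. All statements are made for $n\ge n_0(\beta,A)$, and \emph{with high probability} means with probability at least $1-n^{-c}$.

\section{A dimension-free steady-state approximation result}\label{sec:main}

\subsection{Statement}

Let $X_1,\dots,X_n$ be independent with law $\mu$. The following assumption is in force in the whole paper.

\begin{assumption}\label{ass}
There are constants $\beta,A\ge1$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\mu\in\cS(1,\beta)$, and its density $f=e^{-V}$ is maximal at the origin;
\item $d\ge(\log n)/A$ and $k\le n^{1-1/A}$.
\end{enumerate}
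\end{assumption}

Translations and dilations do not change the graph, so (i) covers every strongly log-concave $C^2$ density with condition number at most $\beta$. No product structure or symmetry is required. There is no upper bound on $d$, and (ii) gives $L\asymp\log n$ and $L\le Ad$.

For $t\ge0$, let $D_x(y)=\|y-x\|^2/2$ and
\[
Z_t(x)=\mu(e^{-tD_x}),\qquad Q_t(x,dy)=\frac{e^{-tD_x(y)}}{Z_t(x)}\,\mu(dy),\qquad \nu_t(dx)=\frac{Z_t(x)}{\mu(Z_t)}\,\mu(dx).
\]
The kernel $Q_t$ is reversible with respect to $\nu_t$. Restricting $\mu$ to a ball of mass $k/n$ costs an entropy $L$. We choose the bandwidth so that a jump of $Q_\lambda$ has the same cost in the steady state:
\begin{equation}\label{eq:lambda}
\int\Ent\big(Q_\lambda(x,\cdot)\,|\,\mu\big)\,\nu_\lambda(dx)=\log\frac nk .
\end{equation}
This equation has a solution by Lemma~\ref{lem:basic}. We fix any solution $\lambda$ and put
\[
Q=Q_\lambda,\qquad \nu=\nu_\lambda,\qquad h=\frac{d\nu}{d\mu}.
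\]
Up to normalization, $h$ is the convolution of $f$ with the Gaussian density of covariance $\lambda^{-1}I_d$.

\begin{theorem}\label{thm:stat}
Under Assumption~\ref{ass}, there exists $k_0=k_0(\beta,A)$ with the following property. Let $k\ge k_0$ and let $\phi$ be a deterministic admissible function. With high probability, every invariant measure $\pi$ satisfies
\[
\Big(\sum_{i=1}^n\pi_i\,|\phi(X_i)-\nu(\phi)|^2\Big)^{1/2}\le C\log\log n .
\]
\end{theorem}

\begin{theorem}\label{thm:weights}
Under Assumption~\ref{ass}, suppose that $k\ge(\log n)^6$ and let
\[
\delta=C(\log\log n)^2+\Big(C\sqrt{\log n\,\log\log n}-\log k\Big)_+ .
\]
With high probability, every invariant measure $\pi$ satisfies
\[
\pi\big\{i:\ |\log(n\pi_i)-\log h(X_i)|>\delta\big\}\le\frac1{\log n}.
\]
\end{theorem}

Let us compare these errors with the effects they measure. By Lemma~\ref{lem:basic}, the mean and the variance of $\log h$ under $\nu$ are both of order $\log n$. Hence $\delta$ is always negligible with respect to $\log h$, and it is negligible with respect to the fluctuations of $\log h$ when its second term vanishes. By the same lemma and since $\mu(\log h)\le0$, the admissible function $\log h/(C\sqrt L)$ separates $\nu$ from $\mu$ by $c\sqrt{\log n}$.

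\subsection{Proof}

Let $R=2\sqrt d+\sqrt{6\log n}\le C\sqrt d$ and $B_R=B(0,R)$. Let $\kappa=k+20\sqrt{k\log n}+20\log n$, and define $r(x)$ by $\mu(B(x,r(x)))=\kappa/n$. A pair $(x,y)$ is called a \emph{link} if $\|y-x\|\le r(x)$. By \ref{F1}, \ref{F3} and the lower tail bound for binomial variables, with probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:omega}
\text{all the points lie in $B_R$, and every edge of the graph is a link.}
\end{equation}
We always intersect our events with this one. Expectations are computed for links, which depend on two points only.

For $x\in\RR^d$, let $\lambda_x$ be the unique solution of $\Ent(Q_{\lambda_x}(x,\cdot)|\mu)=L$, and set
\[
M(x,\cdot)=Q_{\lambda_x}(x,\cdot),\qquad \chi(x)=\sqrt d\,(\lambda_x-\lambda).
\]
We denote by $m(x,y)$ and $e^{u(x,y)}$ the densities of $M(x,dy)$ and $Q(x,dy)$ with respect to $\mu$. The properties of these kernels are proved in Section~\ref{sec:reg}, which does not rely on the present section.

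\subsubsection{Kernel comparison}

Let $\theta<1$ be the contraction rate of $M$ given by Proposition~\ref{pro:curv} and let $\vartheta=\sqrt\theta$. For a suitable constant $C_0$, we call \emph{Lyapunov function} any $1$-Lipschitz function $\Psi\ge0$ such that
\begin{equation}\label{eq:lyap}
M\Psi\le\min(\vartheta\Psi,3\sqrt L)+C_0 .
\end{equation}

\begin{lemma}\label{lem:lyap}
For every admissible $\phi$, there is a Lyapunov function $\Psi$ such that $|\phi-\nu(\phi)|\le C(\Psi+1)$ on $B_R$.
\end{lemma}

An average of Lyapunov functions is a Lyapunov function, so a single $\Psi$ can serve for a bounded number of functions $\phi$.

\begin{proof}
Let $\Pi$ be the projection on $B_R$. The function $\phi\circ\Pi$ is $C$-Lipschitz and equals $\phi$ on $B_R$. Since $\nu(\|x\|^2)\le d$ and $\Var_\nu(\|x\|)\le1$,
\[
\nu(|\phi-\phi\circ\Pi|)\le\nu\big((1+\|x\|/\sqrt d)(\|x\|-R)_+\big)\le2 .
\]
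We may thus assume that $\phi$ is $1$-Lipschitz. For $j\ge0$, the function $\phi_j=\vartheta^{-j}(M^j\phi-\nu(M^j\phi))$ is $\vartheta^j$-Lipschitz. Moreover $M\phi_j=\vartheta\phi_{j+1}+\nu(M\phi_j)$, where $|\nu(M\phi_j)|\le C$ by Proposition~\ref{pro:curv}. By \ref{F2}, $W_2(M(x,\cdot),\mu)\le\sqrt{2L}$ for all $x$. The oscillation of $M\phi_j$ is therefore at most $3\sqrt L$, and $\vartheta|\phi_{j+1}|\le3\sqrt L$. Let $\Psi=\sup_{j\ge0}|\phi_j|$. Applying \ref{F1} to $M(x,\cdot)$ gives
\[
M\Psi(x)\le\sup_{j\ge0}|M\phi_j(x)|+\sum_{j\ge0}\Var_{M(x,\cdot)}(\phi_j)^{1/2}\le\vartheta\sup_{j\ge1}|\phi_j(x)|+C_0,
\]
which implies \eqref{eq:lyap}.
\end{proof}

Given $\Psi$ and $t>0$, a link $(x,y)$ is \emph{$t$-bad} if $\Psi(y)>M\Psi(x)+t$, and \emph{$t$-good} otherwise. By Lemma~\ref{lem:ball} and \ref{F1}, for every $x$,
\begin{equation}\label{eq:bad}
\mu\{y:(x,y)\text{ is a link}\}\le\frac kn(\log n)^3,\qquad
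\mu\{y:(x,y)\text{ is a $t$-bad link}\}\le\frac kn(\log n)^3e^{-t^2/2}.
\end{equation}
By \eqref{eq:lyap}, the endpoint $y$ of a path made of $j\ge1$ $t$-good links satisfies
\begin{equation}\label{eq:path}
\Psi(y)\le3\vartheta^{j-1}\sqrt L+\frac{C_0+t}{1-\vartheta}.
\end{equation}
We fix an integer $s$ with $6\ell\le s\le C\ell$, large enough that $\vartheta^{s-1}\sqrt L\le1$ and that \eqref{eq:mix} holds for $j=s-1$.

\begin{lemma}\label{lem:tail}
Let $\Psi$ be a deterministic Lyapunov function and let $k\ge k_0$. With high probability, every invariant measure satisfies $\pi(\Psi>C\ell)\le(\log n)^{-4}$. If $k\ge(\log n)^6$, then $C\ell$ can be replaced by $C\sqrt\ell$.
\end{lemma}

This lemma implies Theorem~\ref{thm:stat}. Indeed, by \eqref{eq:bad}, with high probability no edge is $\sqrt{10\log n}$-bad. A vertex charged by $\pi$ has an incoming edge, so it satisfies $\Psi\le C\sqrt{\log n}$ by \eqref{eq:path}. Hence $\pi(\Psi^2)\le C\ell^2$, and we conclude with Lemma~\ref{lem:lyap}.

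Let us first prove Lemma~\ref{lem:tail} when $k\ge(\log n)^6$. Take $t=4\sqrt\ell$. By \eqref{eq:bad} and \eqref{eq:chernoff}, applied conditionally on each $X_i$, with high probability every vertex has at most $11k(\log n)^{-5}$ outgoing $t$-bad edges. A stationary trajectory of length $s$ then uses such an edge with probability at most $11s(\log n)^{-5}\le(\log n)^{-4}$. If it does not, its endpoint, whose law is $\pi$, satisfies $\Psi\le C\sqrt\ell$ by \eqref{eq:path}.

\subsubsection{Graphs with few neighbours}

We now prove Lemma~\ref{lem:tail} when $k_0\le k\le(\log n)^6$. All the edges leaving a vertex may then be bad, and we have to show that the walk cannot linger in such places.

By a \emph{tree}, we mean a rooted tree on distinct vertices in which each (parent, child) pair is a link. For $N\le(\log n)^2$ and $J\ge1$,
\begin{equation}\label{eq:tree}
\PP(\text{some tree with at most $N$ links has at least $J$ $t$-bad links})\le n\,e^{CN\ell-Jt^2/2}.
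\end{equation}
To see this, list the vertices so that parents precede their children. There are at most $N(2N)^N$ ways to choose the size, the parent map and $J$ marked links. We then integrate out the points from the last one to the first one. By \eqref{eq:bad}, after summing over its label, each vertex other than the root contributes at most $(\log n)^9$, with an additional factor $e^{-t^2/2}$ if its link is marked. The root contributes $n$.

\begin{lemma}\label{lem:heat}
There are constants $k_0$ and $\gamma>0$ such that, if $k_0\le k\le(\log n)^6$, then with high probability $K^j(v,w)\le2k^{-\gamma j}$ for all vertices $v,w$ and all $j\le\ell^2$.
\end{lemma}

\begin{proof}
Let $T=\lfloor\ell^2\rfloor$.

\emph{Step 1: the predecessors of a vertex are atypical.} Let $\bar u(y)=\nu(u(\cdot,y))$. By \eqref{eq:nohub}, we have $\mu(e^{\bar u})\le e^{-3c_0L}$ for some constant $c_0>0$. By Markov's inequality and since $\log k\le6\ell$, with high probability all vertices $w$ satisfy
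\[
\bar u(X_w)\le\log n-2c_0L\le(1-c_0)L .
\]
Let $\Psi_w$ be the Lyapunov function associated with the admissible functions $u(\cdot,X_w)/(C\sqrt L)$ and $\chi/C$. It depends on the sample only through $X_w$. If $i\to w$, then \eqref{eq:ballQ} and $|\nu(\chi)|\le C$ give
\[
c_0L-C\ell\le u(X_i,X_w)-\bar u(X_w)+C\chi(X_i)^2\le C\sqrt L\,(\Psi_w(X_i)+1)+C(\Psi_w(X_i)+1)^2 .
\]
Hence $\Psi_w(X_i)\ge c_1\sqrt L$ for a constant $c_1>0$. Given $w$, we call a vertex \emph{hot} if it satisfies this inequality. Good and bad links now refer to $\Psi_w$ and to $t=(1-\vartheta)c_1\sqrt L/4$. By \eqref{eq:lyap} and \eqref{eq:path}, there is a constant integer $g$ such that
\begin{itemize}
\item a good link starting at a vertex which is not hot ends at a vertex which is not hot;
\item the endpoint of $g$ consecutive good links is not hot.
\end{itemize}
We apply \eqref{eq:tree} conditionally on $X_w$ and sum over $w$. Since $t^2\ge c\log n$, there is a constant $J$ such that, with high probability and for every $w$, each tree which avoids $w$ and has at most $JT$ links has fewer than $J$ bad links. The rest of the proof is deterministic.

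\emph{Step 2: a bounded set of entry points.} Fix $v\ne w$. Consider the simple directed paths of the graph which start at $v$, avoid $w$, have length at most $T$, and end with a bad edge at a hot vertex. Let $S$ consist of $v$ and of the endpoints of these paths. We claim that $|S|\le1+J^2g$.

Select such paths one after the other, each with an endpoint lying on none of the previous paths, for as long as this is possible. Attach every vertex of their union, other than $v$, to its predecessor on the first path containing it. This gives a tree which contains the last edge of each path. So fewer than $J$ paths are selected, and they cover $S\setminus\{v\}$. Each path is itself a tree, so it has fewer than $J$ bad edges. A hot vertex on it is fewer than $g$ steps after $v$ or after the endpoint of a bad edge. Each path thus has at most $Jg$ hot vertices, and the claim follows.

Now let $v=w_p\to\dots\to w_1\to w_0=w$ be a simple path with $p\le T$. Then
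\begin{equation}\label{eq:entry}
w_j\in S\quad\text{for some }1\le j\le g .
\end{equation}
If $p\le g$, take $j=p$. Otherwise, since $w_1$ is hot, one of the $g$ edges preceding $w_1$ is bad, and the last such edge ends at a hot vertex.

\emph{Step 3: a bootstrap argument.} For $z\ge0$, let
\[
G(z)=\max_{v,w}\sum_{j=0}^Tz^jK^j(v,w).
\]
Consider a trajectory of length at most $T$ from $v$ to $w\ne v$. Put $w_0=w$, and let $w_{i+1}$ be the vertex occupied just before the first visit to $w_i$, until $v$ is reached. This defines a simple path, to which \eqref{eq:entry} applies. The trajectory consists of a trajectory from $v$ to $w_j$, followed by the $j$ edges $w_j\to\dots\to w_0$, each of them followed by a possibly empty loop. Since $K^j\le1/k$ for $j\ge1$, we obtain, for $z\le z_0=k^{1/(2g+2)}$,
\[
\sum_{j=0}^Tz^jK^j(v,w)\le\sum_{i\in S}\sum_{j=1}^gG(z)^{j+1}z^jK^j(i,w)\le\frac{Cz_0^g}{k}\,G(z)^{g+1}.
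\]
Treating the case $v=w$ by conditioning on the first step, we get
\[
G(z)\le1+Ck^{-1/2}G(z)^{g+1},\qquad 0\le z\le z_0 .
\]
If $k_0$ is large enough, this excludes $G(z)=2$. As $G$ is continuous and $G(0)=1$, we have $G(z_0)<2$. This is the result, with $\gamma=1/(2g+2)$.
\end{proof}

We return to the function $\Psi$ of Lemma~\ref{lem:tail}. Let $T=\lceil(2s+1)/\gamma\rceil\le\ell^2$ and $q=\lceil\log n\rceil$. Since $T\le C\ell$, we can choose $t=C\ell$ in \eqref{eq:tree} so that, with high probability, no tree with at most $qT$ links has $q$ or more $t$-bad links.

Fix a vertex $v$ and consider the breadth-first search tree of depth $T$ from $v$. It has fewer than $q$ $t$-bad edges, since otherwise the branches leading to $q$ of them would form a forbidden tree. By \eqref{eq:path}, a vertex of this tree with $\Psi>C\ell$ lies at most $s$ generations below the root or below the endpoint of a $t$-bad edge. There are at most $qk^{s+1}$ such vertices. By Lemma~\ref{lem:heat}, with $k_0\ge3$,
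\[
K^T(v,\{\Psi>C\ell\})\le2qk^{s+1-\gamma T}\le2qk^{-s}\le(\log n)^{-4}.
\]
Since $\pi=\pi K^T$, this completes the proofs of Lemma~\ref{lem:tail} and Theorem~\ref{thm:stat}.

\subsubsection{Weights of the vertices}

We now prove Theorem~\ref{thm:weights}, so that $k\ge(\log n)^6$. Note that $\nu(\log h)=\Ent(\nu|\mu)$. For a large constant $C_1$, let
\[
\cT=\big\{x\in B_R:\ |\chi(x)|\le C_1\sqrt\ell,\ \ |\log h(x)-\Ent(\nu|\mu)|\le C_1\sqrt{\ell L}\big\}
\]
and $h_+=\exp(\Ent(\nu|\mu)+C_1\sqrt{\ell L})\ge1$. By Lemmas~\ref{lem:lyap} and~\ref{lem:tail}, with high probability every invariant measure satisfies
\begin{equation}\label{eq:typ}
\pi(\cT^c)\le(\log n)^{-4}.
\end{equation}
Let $q=\lceil\log n\rceil$ and $T=sq\le(\log n)^2$. Put $a_1(x,y)=1/k$ if $(x,y)$ is a link with both ends in $\cT$, and $a_1(x,y)=0$ otherwise. Define
\[
a_{j+1}(x,y)=n\int a_1(x,z)\,a_j(z,y)\,\mu(dz).
\]
We have $n\int a_1(x,z)\mu(dz)\le\kappa/k$ and $(\kappa/k)^T\le C$. Moreover, \eqref{eq:ballQ} gives $a_1(x,y)\le n^{-1}e^{C\ell}e^{u(x,y)}1_{B_R}(x)$. Using this inequality for the last $s$ steps only, together with \eqref{eq:mix}, we obtain the second of the two bounds
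\begin{equation}\label{eq:aj}
a_j\le\Big(\frac\kappa k\Big)^{j}\frac1k\quad(j\ge1),\qquad
a_j(x,y)\le\Big(\frac\kappa k\Big)^{j}\,\frac{e^{C\ell^2}}{n}\,h(y)1_\cT(y)\quad(j\ge s).
\end{equation}

For $v\ne w$, let $N(v,w)$ be the sum of $\prod_{j=1}^Ta_1(X_{i_{j-1}},X_{i_j})$ over all sequences of distinct indices $v=i_0,\dots,i_T=w$. We claim that, for every set $O$ of at most $qT+1$ indices containing $v$ and $w$,
\begin{equation}\label{eq:cond}
\EE\big[N(v,w)\mid(X_i)_{i\in O}\big]\le\Gamma(X_w),\qquad\text{where }\ \Gamma(y)=\frac{e^{C\ell^2}}n\Big(h(y)+\frac{h_+}k\Big).
\end{equation}
Cut each sequence at its visits to $O$. As its indices are distinct, the left-hand side is at most the sum of $\prod_{i=1}^pa_{j_i}(X_{o_{i-1}},X_{o_i})$ over $p\ge1$, positive lengths $j_1+\dots+j_p=T$, and indices $o_i\in O$ with $o_0=v$ and $o_p=w$. For each piece but the last one there are at most $T|O|$ choices of $(j_i,o_i)$, and the last piece is then determined. Let $\epsilon=T|O|/k\le C/\log n$. We apply \eqref{eq:aj} to three groups of terms.
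\begin{itemize}
\item The terms with $j_p\ge s$ contribute at most $\sum_{p\ge1}\epsilon^{p-1}e^{C\ell^2}h(X_w)/n$.
\item The terms with $j_i\ge s$ for some $i<p$ contribute at most $\sum_{p\ge2}p\,\epsilon^{p-2}\,T|O|\,e^{C\ell^2}h_+/(nk)$.
\item The other terms have $p\ge q$, and contribute at most $C\sum_{p\ge q}\epsilon^{p-1}/k\le1/(nk)$.
\end{itemize}
This proves \eqref{eq:cond}. For $j<q$, write $N(v,w)^{j+1}=N(v,w)^jN(v,w)$, expand the first factor, and apply \eqref{eq:cond} to each term with $O$ the set of indices it involves. By induction, $\EE[N(v,w)^q\mid X_v,X_w]\le\Gamma(X_w)^q$. Markov's inequality then shows that, with probability at least $1-n^{-2}$, we have $N(v,w)\le e^4\Gamma(X_w)$ for all $v\ne w$.

Let $\pi^*_w\le\pi_w$ be the probability that a stationary trajectory of length $T$ is simple, stays in $\cT$ and ends at $w$. Then $\pi_w^*\le\sum_{v\ne w}\pi_vN(v,w)\le e^4\Gamma(X_w)$. By \eqref{eq:typ},
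\[
\sum_w(\pi_w-\pi_w^*)\le\frac{T+1}{(\log n)^4}+\frac{T^2}k\le\frac3{(\log n)^2}.
\]
Hence, outside a set of $\pi$-measure $7(\log n)^{-2}$, we have $X_w\in\cT$ and $\pi_w\le2\pi_w^*$. For such a vertex,
\[
n\pi_w\le e^{C\ell^2}\Big(1+\frac{e^{2C_1\sqrt{\ell L}}}k\Big)h(X_w)\le e^\delta h(X_w).
\]
For the converse bound, $\Ent(\nu|\mu)\le L$ gives $h_+/n\le e^{C_1\sqrt{\ell L}}/k$. By \eqref{eq:chernoff}, with high probability,
\[
\pi\{w:\ X_w\in\cT,\ n\pi_w<e^{-\delta}h(X_w)\}\le\frac{e^{-\delta}}n\sum_w(h1_\cT)(X_w)\le e^{-\delta}\Big(6+\frac{5h_+\log n}n\Big)\le\frac1{(\log n)^2}.
\]
This concludes the proof of Theorem~\ref{thm:weights}.

\section{Regularity of Gaussian kernels under an entropy constraint}\label{sec:reg}

This section is deterministic. We begin with the basic properties of the target measure. The mean of $\mu$ is denoted by $\bar x$.

\begin{lemma}\label{lem:basic}
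The number $\lambda_x$ is well defined for every $x$, and \eqref{eq:lambda} has a solution. For any solution, $\nu\in\cS(1,2\beta)$ and
\[
\lambda\asymp\sqrt{L/d},\qquad\nu(\|x\|^2)\le d,\qquad cL\le\Ent(\nu|\mu)\le L,\qquad\Var_\nu(\log h)\asymp L .
\]
Furthermore, for $y\in B_R$, the following functions are admissible:
\[
\frac{\log h}{C\sqrt L},\qquad\frac{u(\cdot,y)}{C\sqrt L},\qquad\frac{\sqrt d}{CL}\Big(\log h+\frac\lambda2\|\cdot-\bar x\|^2\Big).
\]
\end{lemma}

The contraction of $Q_t$ for fixed $t$ is familiar from the analysis of the proximal sampler \cite{LST}. Our main ingredient is that it survives when the bandwidth adapts to the starting point.

\begin{proposition}\label{pro:curv}
There is a constant $\theta\in(0,1)$ such that, for every $1$-Lipschitz $\phi$, the function $M\phi$ is $\theta$-Lipschitz and $|\nu(M\phi)-\nu(\phi)|\le C$. Moreover, $\chi$ is $C$-Lipschitz and $|\nu(\chi)|\le C$.
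\end{proposition}

\begin{remark}
When $d\asymp\log n$, the variation of $\lambda_x$ contributes at leading order to $\nabla M\phi$, so it cannot be treated as a perturbation. The entropy constraint turns this contribution into an orthogonal projection, which can only decrease the Fisher information.
\end{remark}

The next lemma compares balls with Gaussian kernels, and the last one concerns $Q$ alone.

\begin{lemma}\label{lem:ball}
If $(x,y)$ is a link, then $m(x,y)\ge\frac nk(\log n)^{-3}$. If in addition $x\in B_R$, then
\begin{equation}\label{eq:ballQ}
u(x,y)\ge L-C\ell-C\chi(x)^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:Q}
For $x,y\in B_R$ and $j\ge C\ell$,
\begin{equation}\label{eq:mix}
Q^j\big(1_{B_R}e^{u(\cdot,y)}\big)(x)\le Ch(y).
\end{equation}
Moreover, the function $\bar u(y)=\nu(u(\cdot,y))$ satisfies
\begin{equation}\label{eq:nohub}
\mu(e^{\bar u})\le e^{-cL}.
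\end{equation}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:basic}}

We start with a lower bound on variances. Let $\rho=e^{-W}dy\in\cS(a,b)$, and let $F$ have a bounded Hessian with $\nabla^2F\ge\alpha I_d$, $\alpha>0$. Let $x$ be the minimizer of $F$ and $p=\rho(\|\cdot-x\|^2)$, so that $p\ge d/b$ by \ref{F3}. Then
\begin{equation}\label{eq:varlow}
\Var_\rho(F)\ge\frac{\alpha^2p}{2b}\ge\frac{\alpha^2d}{2b^2}.
\end{equation}
Indeed, let $\xi(y)=y-x$ and $S=\xi\cdot\nabla W-d$. Integration by parts gives $\rho(S\psi)=\rho(\xi\cdot\nabla\psi)$. Taking $\psi=1$, $F$ and $S$, we find $\rho(S)=0$, $\rho(SF)\ge\alpha p$ and $\rho(S^2)=d+\rho(\xi\cdot\nabla^2W\xi)\le2bp$. The Cauchy--Schwarz inequality yields \eqref{eq:varlow}.

The measure $Q_t(x,\cdot)$ belongs to $\cS(1+t,\beta+t)$. Let $H(t,x)$ be its entropy relative to $\mu$, and let $p(t,x)/2$ and $\sigma^2(t,x)$ be the mean and the variance of $D_x$ under it. Then $\partial_tH=t\sigma^2$ and $\partial_tp=-2\sigma^2$. By \ref{F1} and \eqref{eq:varlow},
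\[
\frac d{2(\beta+t)^2}\le\frac p{2(\beta+t)}\le\sigma^2\le\frac p{1+t}.
\]
Thus $H(\cdot,x)$ increases strictly from $0$, and $H(t,x)\ge\frac d2(\log(1+t/\beta)-1)$. It follows that $\lambda_x$ exists and is unique, that \eqref{eq:lambda} has a solution by continuity, and that
\[
\lambda,\ \lambda_x\le\Lambda=\beta e^{2A+1}.
\]
By \ref{F3}, $p(0,x)\asymp d+\|x\|^2$. Since $-2p\le\partial_tp\le0$, we obtain, for $t\le\Lambda$,
\begin{equation}\label{eq:orders}
\sigma^2(t,x)\asymp d+\|x\|^2,\qquad H(t,x)\asymp t^2(d+\|x\|^2),\qquad\lambda_x^2\asymp\frac L{d+\|x\|^2}.
\end{equation}

Let $X$ have law $\nu$ and, given $X$, let $Y$ have law $Q(X,\cdot)$. The pair has density proportional to $e^{-V(x)-V(y)-\lambda D_x(y)}$. Integrating by parts against the vector field $(x,y)$ and using $x\cdot\nabla V(x)\ge\|x\|^2$, we get
\begin{equation}\label{eq:virial}
2\,\EE\|X\|^2+\lambda\,\EE\|X-Y\|^2\le2d .
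\end{equation}
Hence $\nu(\|x\|^2)\le d$, and $\lambda^2d\asymp L$ by \eqref{eq:lambda} and \eqref{eq:orders}.

Let $b(x)$ and $\Sigma(x)$ be the mean and the covariance of $Q(x,\cdot)$. We have $\nabla b=\lambda\Sigma$ and
\[
\nabla\log h(x)=\lambda(b(x)-x),\qquad\nabla_xu(x,y)=\lambda(y-b(x)).
\]
By \ref{F3}, $\frac\lambda{1+\lambda}I_d\le-\nabla^2\log h\le\beta I_d$, so that $\nu\in\cS(1,2\beta)$. Also by \ref{F3}, $\|b(x)\|\le\|b(0)\|+\|x\|\le\sqrt d+\|x\|$, while \ref{F2} gives
\[
\|b(x)-\bar x\|\le\sqrt{2H(\lambda,x)}\le C\lambda(\sqrt d+\|x\|).
\]
These bounds prove the three admissibility claims, and then $\Var_\nu(\log h)\le CL$ by \ref{F1}.

Since $\nu=\int Q(x,\cdot)\,\nu(dx)$, convexity gives $\Ent(\nu|\mu)\le L$. Finally, for $t\in[0,1]$, the probability measure $\mu_t$ proportional to $h^t\mu$ lies in $\cS(1,2\beta)$. By \eqref{eq:varlow}, $\Var_{\mu_t}(\log h)\ge c\lambda^2d\ge cL$. This gives the two remaining lower bounds, because $\Ent(\nu|\mu)=\int_0^1t\Var_{\mu_t}(\log h)\,dt$.

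\subsection{Proof of Proposition~\ref{pro:curv}}

By the implicit function theorem, $x\mapsto\lambda_x$ is of class $C^1$. Fix $x$ and a unit vector $e$, write $\partial_e$ for the derivative with respect to $x$ in the direction $e$, and take variances under $M(x,\cdot)$. The score $S(y)=\partial_e\log m(x,y)$ is centred, and
\[
S(y)=\lambda_x\,e\cdot y-(\partial_e\lambda_x)D_x(y)+\text{constant}.
\]
Differentiating the constraint $\int m(x,y)\log m(x,y)\,\mu(dy)=L$ gives $\Cov(S,D_x)=0$. Therefore
\[
\Var(S)+(\partial_e\lambda_x)^2\,\sigma^2(\lambda_x,x)=\lambda_x^2\Var(e\cdot y)\le\frac{\lambda_x^2}{1+\lambda_x}.
\]
Since $\Var(\phi)\le1/(1+\lambda_x)$, we deduce that
\[
|\partial_eM\phi(x)|=|\Cov(\phi,S)|\le\frac{\lambda_x}{1+\lambda_x}\le\theta,\qquad\text{where }\theta=\frac\Lambda{1+\Lambda}.
\]
The same identity and \eqref{eq:orders} give $|\partial_e\lambda_x|\le C/\sqrt d$, so $\chi$ is $C$-Lipschitz.

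By \eqref{eq:orders}, we have $\lambda_x\le C\lambda$ and
\[
L-H(\lambda,x)=\int_\lambda^{\lambda_x}t\,\sigma^2(t,x)\,dt=\chi(x)\,\omega(x),\qquad\text{with }\ \omega(x)\asymp\lambda\sqrt d\,\Big(1+\frac{\|x\|^2}d\Big).
\]
Equation \eqref{eq:lambda} states that $\nu(\chi\omega)=0$. By \ref{F1}, $\Var_\nu(\chi)\le C$ and $\nu(\|x\|^4)\le Cd^2$. Hence
\[
|\nu(\chi)|\,\nu(\omega)=|\Cov_\nu(\chi,\omega)|\le C\nu(\omega^2)^{1/2}\le C\nu(\omega).
\]
Thus $|\nu(\chi)|\le C$ and $\nu(\chi^2)\le C$. Finally, $|\partial_tQ_t\phi(x)|=|\Cov_{Q_t(x,\cdot)}(\phi,D_x)|\le\sigma(t,x)$, so that
\[
|M\phi(x)-Q\phi(x)|\le C|\chi(x)|\,(1+\|x\|^2/d)^{1/2}.
\]
As $\nu(Q\phi)=\nu(\phi)$, the Cauchy--Schwarz inequality gives $|\nu(M\phi)-\nu(\phi)|\le C$.

\subsection{Proof of Lemma~\ref{lem:ball}}

Let $Y$ have law $M(x,\cdot)$ and let $\mathcal E$ be an independent standard exponential variable. The variable $\log m(x,Y)-\mathcal E$ has density
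\[
\psi(z)=e^z\,\mu\{y:\log m(x,y)\ge z\}.
\]
The set $\{(y,z):\log m(x,y)\ge z\}$ is convex, so $\psi$ is log-concave by Pr\'ekopa's theorem on marginals \cite{Prekopa}. Its mean is $L-1$, and its variance is $1+\lambda_x^2\sigma^2(\lambda_x,x)\asymp L$. A log-concave density on $\RR$ with mean $0$ and variance $1$ is bounded below by a universal constant on a universal neighbourhood of $0$, see \cite[Theorem 5.14]{LV}. Since $\ell=o(\sqrt L)$, we obtain $\psi(L-3\ell)\ge c/\sqrt L$, and so
\[
\mu\{y:\log m(x,y)\ge L-3\ell\}\ge c\,\frac kn(\log n)^{5/2}\ge\frac\kappa n .
\]
This set is a ball $\{D_x\le\tau\}$ centred at $x$. It therefore contains $B(x,r(x))$, which is the first claim.

Let $F(t)=-t\tau-\log Z_t(x)$, so that $u(x,y)\ge F(\lambda)$ for every link $(x,y)$. We have $F(\lambda_x)=L-3\ell$ and $L=-\lambda_x\EE D_x(Y)-\log Z_{\lambda_x}(x)$. Hence $F'(\lambda_x)=\EE D_x(Y)-\tau=-3\ell/\lambda_x$. If $x\in B_R$, then \eqref{eq:orders} gives $\lambda\le C\lambda_x$ and $F''=-\sigma^2\ge-Cd$ on $[0,\Lambda]$. Taylor's formula now yields \eqref{eq:ballQ}.

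\subsection{Proof of Lemma~\ref{lem:Q}}

The potentials of $Q(x,\cdot)$ and $Q(x',\cdot)$ are $(1+\lambda)$-convex, and their gradients differ by a constant vector of norm $\lambda\|x-x'\|$. The two associated Langevin diffusions, started at the same point and driven by the same Brownian motion, thus stay within distance $\frac\lambda{1+\lambda}\|x-x'\|$. Letting time go to infinity, we obtain a coupling of the two measures with the same almost sure bound. Consequently, if two nonnegative functions satisfy $F(z)\le G(z')$ whenever $\|z-z'\|\le\eta$, then $QF(x)\le QG(x')$ whenever $\frac\lambda{1+\lambda}\|x-x'\|\le\eta$.

By Lemma~\ref{lem:basic}, this applies to $F=1_{B_R}e^{u(\cdot,y)}$, $G=Ce^{u(\cdot,y)}$ and $\eta=L^{-1/2}$. For $x,x'\in B_R$ and $j\ge C\ell$,
\[
\Big(\frac\lambda{1+\lambda}\Big)^j\|x-x'\|\le2\lambda R\,\theta^{j-1}\le C\sqrt L\,\theta^{j-1}\le\eta .
\]
By iteration, $Q^jF(x)\le Q^jG(x')$. We integrate over $x'\in B_R$ with respect to $\nu$. Since $\nu(B_R)\ge1/2$ and $\nu(e^{u(\cdot,y)})=h(y)$, this proves \eqref{eq:mix}.

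Next, write $u(x,y)=\lambda x\cdot y-\lambda\|y\|^2/2-\Phi(x)$, where $\nabla^2\Phi=\lambda^2\Sigma\ge\frac{\lambda^2}{\beta+\lambda}I_d$. If $x_\nu$ is the mean of $\nu$, then $\bar u=u(x_\nu,\cdot)+\Phi(x_\nu)-\nu(\Phi)$. Thus, by \ref{F3},
\[
\log\mu(e^{\bar u})=\Phi(x_\nu)-\nu(\Phi)\le-\frac{\lambda^2}{2(\beta+\lambda)}\cdot\frac d{2\beta}\le-cL .
\]

\section{Hubs and distance to the diffusion limit}\label{sec:appl}

\subsection{Context and statement}

We now come back to the questions of the introduction. Suppose first that $\mu$ is Gaussian, with covariance eigenvalues $\sigma_j^2\in[1/\beta,1]$, and let $\alpha_j=\lambda\sigma_j^2/(1+\lambda\sigma_j^2)$. In an eigenbasis, the coordinates are independent, with laws $\mathcal N(\alpha_jx_j,(1-\alpha_j)\sigma_j^2)$ under $Q(x,\cdot)$ and $\mathcal N(0,\sigma_j^2/(1+\alpha_j))$ under $\nu$. Hence
\begin{equation}\label{eq:gauss}
2L=\sum_{j=1}^d\Big(\log\frac1{1-\alpha_j}-\frac{\alpha_j}{1+\alpha_j}\Big),\qquad
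2\Ent(\nu|\mu)=\sum_{j=1}^d\Big(\log(1+\alpha_j)-\frac{\alpha_j}{1+\alpha_j}\Big).
\end{equation}
For the standard Gaussian measure, $h$ is therefore proportional to $f^\alpha$, where $\alpha\in(0,1)$ is the unique solution of
\[
\log\frac1{1-\alpha}-\frac\alpha{1+\alpha}=\frac2d\log\frac nk .
\]
The diffusion limit predicts weights proportional to $f(X_i)^{1+2/d}$. By Theorem~\ref{thm:weights}, for $k=\sqrt n$ for instance, the exponent is in fact $\alpha$, which is equivalent to $\sqrt{4L/(3d)}$ when $d\gg\log n$. This is a flattening of the kind observed in \cite{Hashimoto}. Note that our statement concerns the vertices which carry the mass of $\pi$. The next result shows that they form a polynomially small fraction of the sample.

\begin{proposition}\label{pro:hubs}
Under Assumption~\ref{ass}, let $k\ge(\log n)^6$. With high probability, the following holds for every invariant measure $\pi$.
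\begin{enumerate}[label=(\roman*)]
\item The smallest number $N_\pi$ of vertices carrying half of the mass of $\pi$ satisfies
\[
\big|\log N_\pi-\log n+\Ent(\nu|\mu)\big|\le C\sqrt{\ell\log n}.
\]
In particular $N_\pi\le n^{1-c}$. If $\mu$ is Gaussian and $d/\log n\to\infty$, then $N_\pi=n^{2/3+o(1)}k^{1/3}$.
\item For a deterministic number $\zeta$, and for all $i$ outside a set of $\pi$-measure $2/\log n$,
\[
\Big|\log\pi_i+\frac\lambda2\|X_i-\bar x\|^2-\zeta\Big|\le\delta+CL\sqrt{\ell/d}.
\]
\end{enumerate}
\end{proposition}

If $d\gg\ell\log n$ and $\log k\ge C\sqrt{\ell\log n}$, the error in (ii) is $o(\sqrt{\log n})$, which is below the scale of the fluctuations of $\log h$. At this scale, and whatever the shape of $f$, the weights only measure the distance to the mean.

We also obtain a high-dimensional counterpart of \eqref{eq:bonis}.

\begin{proposition}\label{pro:W2}
Under Assumption~\ref{ass}, let $k\ge(\log n)^6$, and let $\tilde\mu$ have density proportional to $f^{2+2/d}$. With high probability, every invariant measure $\pi$ satisfies
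\[
c_\beta\sqrt d\,\Big(\frac1n\Big)^{1/d}\le W_2(\pi,\tilde\mu)\le C_\beta\sqrt d\,\Big(\frac kn\Big)^{1/d}.
\]
\end{proposition}

These two constants do not depend on $A$, and the bounds match when $k=n^{o(1)}$. In that case $\pi$ is, up to a constant, as close to $\tilde\mu$ as any measure with $n$ atoms can be.

Finally, the constant $k_0$ in Theorem~\ref{thm:stat} must grow at least linearly with $A$. We have not determined its optimal value.

\begin{proposition}\label{pro:lower}
Under Assumption~\ref{ass}, suppose that $k+2\le c_\beta(\log n)/d$. With high probability, there is an invariant measure supported on $k+1$ points for which the conclusion of Theorem~\ref{thm:stat} fails with $\phi=\|\cdot\|$.
\end{proposition}

\subsection{Proof}

\subsubsection{Proof of Proposition~\ref{pro:hubs}}

By Theorem~\ref{thm:weights} and \eqref{eq:typ}, outside a set of $\pi$-measure $2/\log n$ we have
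\[
|\log\pi_i+\log n-\Ent(\nu|\mu)|\le C\sqrt{\ell\log n}.
\]
The vertices satisfying this bound carry more than half of the mass, and they carry a mass at least $1/4$ inside any set of mass $1/2$. This gives both bounds on $N_\pi$, and $N_\pi\le n^{1-c}$ follows from Lemma~\ref{lem:basic}. If $d/\log n\to\infty$, then $\lambda\to0$. The terms of the two sums in \eqref{eq:gauss} are then $\frac32\alpha_j^2(1+O(\lambda))$ and $\frac12\alpha_j^2(1+O(\lambda))$. Thus $\Ent(\nu|\mu)=(\frac13+o(1))L$, which completes (i).

For (ii), apply Lemmas~\ref{lem:lyap} and~\ref{lem:tail} to the last admissible function of Lemma~\ref{lem:basic}. Outside a set of $\pi$-measure $(\log n)^{-4}$, the function $\log h+\frac\lambda2\|\cdot-\bar x\|^2$ is within $CL\sqrt{\ell/d}$ of its mean under $\nu$. We conclude with Theorem~\ref{thm:weights}.

\subsubsection{Proof of Proposition~\ref{pro:W2}}

Recall that the volume of a ball of radius $\rho$ lies between $(\rho/\sqrt d)^d$ and $(5\rho/\sqrt d)^d$. Since $\tilde\mu\in\cS(1,4\beta)$, \ref{F3} shows that $n$ balls of radius $c_\beta\sqrt d\,n^{-1/d}$ have total $\tilde\mu$-measure at most $1/2$. This proves the lower bound.

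For the upper bound, we can neglect errors which are $o(\sqrt d)$ as $n\to\infty$, because $n^{-1/d}\ge e^{-A}$. We first compare $\nu$ with $\tilde\mu$. With $(X,Y)$ as in \eqref{eq:virial}, differentiating the convolution gives $\nabla\log h(X)=-\EE[\nabla V(Y)\mid X]$. By \ref{F2} and \eqref{eq:virial},
\[
W_2(\nu,\tilde\mu)\le\Big(\EE\big\|(1+\tfrac2d)\nabla V(X)-\nabla V(Y)\big\|^2\Big)^{1/2}\le\beta\sqrt{\frac{6d}{1+\lambda}}+\frac{2\beta}{\sqrt d}.
\]
Applying the density bounds of \ref{F3} to $Q(x,\cdot)$ and $\mu$ in \eqref{eq:lambda} gives $L\le\frac d2\log(\beta+\lambda)+\frac{\beta d}2$. Thus $1+\lambda\ge c_\beta(n/k)^{2/d}$, and $W_2(\nu,\tilde\mu)\le C_\beta\sqrt d\,(k/n)^{1/d}$.

It remains to show that $W_2(\pi,\nu)\le C_\beta\sqrt d\,n^{-1/d}$. By \ref{F3} and $\nu(\|x\|^2)\le d$, the mode of $\nu$ lies in $B(0,2\sqrt d)$. So there is $b_\beta\ge2$, depending only on $\beta$, such that on $B(0,3\sqrt d)$ the Lebesgue density of $\nu$ is at least $e^{-b_\beta d}$ and $h\le e^{b_\beta d}$. Let $a=e^{2b_\beta}n^{-1/d}$. Theorem~\ref{thm:stat} with $\phi=\|\cdot\|$ gives $W_2(\pi,\nu)\le3\sqrt d$, which is enough if $a>1$. Assume that $a\le1$.

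Let $\pi'$ be $\pi$ conditioned on the vertices such that $\|X_i\|\le2\sqrt d$ and $n\pi_i\le e^\delta h(X_i)$. By Theorems~\ref{thm:stat} and~\ref{thm:weights}, these vertices have mass $1-o(1)$. Hence $W_2(\pi,\pi')=o(\sqrt d)$ by \eqref{eq:omega}. Partition $\RR^d$ into cubes of side $a$. The cubes meeting $B(0,2\sqrt d)$ are contained in $B(0,3\sqrt d)$, and there are at most $(15/a)^d\le n$ of them. Each such cube $\Delta$ satisfies $\nu(\Delta)\ge e^{b_\beta d}/n$. By \eqref{eq:chernoff}, with high probability all of them satisfy
\[
\frac1n\sum_{i=1}^n(h1_\Delta)(X_i)\le6\nu(\Delta)+\frac{5e^{b_\beta d}\log n}n\le11\,\nu(\Delta)\log n .
\]
Therefore $\pi'(\Delta)\le22e^\delta\nu(\Delta)\log n$. The measure $\hat\pi=\sum_\Delta\pi'(\Delta)\,\nu(\cdot\mid\Delta)$ then satisfies $\Ent(\hat\pi|\nu)\le\delta+\ell+4=o(d)$, so that $W_2(\hat\pi,\nu)=o(\sqrt d)$ by \ref{F2}. Since $W_2(\pi',\hat\pi)\le a\sqrt d$, the proof is complete.

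\subsubsection{Proof of Proposition~\ref{pro:lower}}

We use the isolated clusters familiar from connectivity problems \cite{BBSW}. Let $\rho_0=\frac18\sqrt{d/\beta}$, and choose $\rho$ so that a ball of radius $3\rho$ has volume $(2\pi/\beta)^{d/2}/n$. By \ref{F3}, every such ball has $\mu$-measure at most $1/n$. Moreover $\rho\le C_\beta\sqrt d\,n^{-1/d}$, which is at most $\rho_0$ if $c_\beta$ is small enough. A maximal $6\rho$-separated subset $\{x_j\}$ of $B(0,\rho_0)$ has at least $(\rho_0/6\rho)^d\ge ne^{-C_\beta d}$ elements, and $\mu(B(x_j,\rho))\ge e^{-C_\beta d}/n$.

Let $E_j$ be the event that $B(x_j,3\rho)$ contains exactly $k+1$ sample points, all of them in $B(x_j,\rho)$. Since $k$ is bounded in terms of $A$ and $d\to\infty$, the multinomial formula gives, for $i\ne j$,
\[
\PP(E_j)\ge e^{-C_\beta d(k+1)},\qquad\PP(E_i\cap E_j)\le(1-1/n)^{-2(k+1)}\,\PP(E_i)\PP(E_j).
\]
If $c_\beta$ is small enough, then $\sum_j\PP(E_j)\ge\sqrt n$. By Chebyshev's inequality, some $E_j$ occurs with high probability. The corresponding $k+1$ points are each other's nearest neighbours, so the uniform measure on them is invariant. Their norms are at most $2\rho_0$. On the other hand, \ref{F1} and \ref{F3} give
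\[
\nu(\|x\|)\ge\sqrt{\frac d{2\beta}-1}\ge4\rho_0 .
\]
The difference $2\rho_0\ge c\sqrt{\log n}$ exceeds $C\log\log n$, which concludes the proof.

\end{document}
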